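# Determinantal Point Processes in the Flat Limit at Growing Smoothness: an Elliptic Law and a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the line, the flat limit of an L-ensemble of size $m$ depends only on the smoothness order $r$ of the kernel, and it stops depending on $r$ once $r\ge m$. We ask how smooth a kernel must be for a large sample to look completely smooth. The ground set is an interval. We take the flat limit first, and then let $m\to\infty$.

If $r\to\infty$ and $r/m\to\theta\in[0,1]$, the points have a limiting density, which is the same for every continuous positive ground density. It is uniform for $\theta=0$, arcsine for $\theta=1$, and given explicitly by Jacobi elliptic functions in between. Seen from a uniformly random location, the points converge to the sine process.

For the uniform ground measure, we also prove that the total variation distance to the completely smooth limit is $\operatorname{erf}((m-r)^2/8m)+o(1)$, uniformly in $1\le r\le m$. The whole law is therefore asymptotically that of a smooth kernel if and only if $m-r=o(\sqrt m)$.

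## Introduction

A fixed-size L-ensemble picks $m$ points with probability proportional to $\det[f(\varepsilon|x_i-x_j|)]$. Barthelmé, Tremblay, Usevich and Amblard [1] showed that this determinantal model has a limit as $\varepsilon\to0$. On the line, one feature of $f$ survives: its smoothness order $r$, defined by the first odd power $t^{2r-1}$ in the Taylor series of $f$. For $x_1<\dots<x_m$, the two extreme cases have weights

$$\prod_i(x_{i+1}-x_i)\quad(r=1),\qquad\qquad\prod_{i<j}(x_j-x_i)^2\quad(r\ge m).$$

On an interval these behave very differently. The first spreads its points uniformly. The second is a random matrix ensemble, with the arcsine density and the sine process as its large-sample limits.

We ask how one passes from the first to the second. Suitably rescaled Matérn kernels tend to the Gaussian kernel as $r$ grows, so one might expect any large $r$ to be as good as $r=\infty$. This turns out to be true only at the scale of neighbouring points.

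### Contributions

For the uniform ground measure on $[-1,1]$ and $r\le m$, there are three separate thresholds.

| Feature of the completely smooth limit | Recovered as $m\to\infty$ if and only if |
|---|---|
| sine process near a random location | $r\to\infty$ |
| arcsine density | $r/m\to1$ |
| the whole law, in total variation | $m-r=o(\sqrt m)$ |

We also determine what happens at each transition.

- Theorem 2.1 gives the limiting density for every limit $\theta$ of $r/m$. For $0<\theta<1$ it is elliptic, with nome $e^{-2h}$ fixed by $\sum_{l\ge0}\cosh^{-2}(lh)=1/\theta$.
- Theorem 3.1 gives the total variation profile. When $(m-r)^2/m\to t<\infty$, finite smoothness acts exactly as a Gaussian weight $e^{-tx^2}$ on the smooth ensemble.

To our knowledge, the flat-limit process has not been studied with $r$ and $m$ growing together. The results of [1] are for fixed $m$ and $r$. The closest large-sample results concern the two ends of our range. For polynomial ensembles the limits are classical [14], and insensitivity to the ground density is called rebalancing in [2]. For fixed $r$, our local kernel is Silverman's equivalent kernel for smoothing splines [3], and we include that case for completeness. The spectrum of the associated differential operator is studied in [4,5], with either the order or the eigenvalue index held fixed. Elliptic limit shapes occur for other models on a cylinder [7]. Borrowed tools are credited where we use them.

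Our results are univariate, and we give no rates. The local statement is averaged over the location. The fixed-$r$ case and the total variation theorem assume the uniform ground measure.

### Practical implications

Replacing a finitely smooth kernel by a Gaussian one changes where a large flat-limit sample goes, unless $r$ is almost $m$. For $r=m/2$, the limiting density at the centre of the interval is about $0.376$, against $1/\pi\approx0.318$ for the Gaussian kernel. On the other hand, rebalancing needs only $r\to\infty$, however slowly.

### Structure of the paper

Section 1 defines the process and reduces limit theorems to statements about marginal kernels. Section 2 treats the density and the local statistics, and Section 3 the total variation distance. Two technical lemmas are proved in the appendices.

## 1. Definitions and background

Throughout, $\Omega=[-1,1]$, $1\le r\le m$ and $n=m-r$. We write:

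- $p_l$ for the orthonormal Legendre polynomials;
- $\mathcal P_r$ for the polynomials of degree less than $r$, and $\Pi_r$ for the orthogonal projection onto them;
- $\Delta(X)$ for the Vandermonde determinant;
- $e_j(A)$ for the sum of the principal $j\times j$ minors of $A$.

DPP stands for determinantal point process. Constants $C$ do not depend on $m$ or $r$.

### 1.1 The flat limit on an interval

For $X=(x_1,\dots,x_m)$, put $V_X=[p_l(x_i)]_{i,\,l<r}$ and

$$L(x,x')=\frac{(-1)^r|x-x'|^{2r-1}}{2\,(2r-1)!},\qquad F_r(X)=(-1)^r\det\begin{pmatrix}L_X&V_X\\V_X^\top&0\end{pmatrix}.$$

On a finite ground set, the flat limit has probabilities proportional to $F_r$ if $r\le m$, and to $F_m\propto\Delta^2$ if $r\ge m$ [1, §4.2].

Let the ground set fill $\Omega$ with a density proportional to a continuous function $\omega>0$. Since $F_r$ is continuous, we obtain the process $\mathcal X^\omega_{m,r}$ with density proportional to $F_r(X)\prod_i\omega(x_i)$ on $\Omega^m$. We omit $\omega$ when $\omega=1$. The completely smooth limit is $\mathcal X_{m,\infty}=\mathcal X_{m,m}$.

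### 1.2 A determinant lemma

View $L$ as an operator on $L^2(\Omega)$ and let $\tilde L=(I-\Pi_r)L(I-\Pi_r)$. Neither $F_r$ nor $\tilde L$ changes if we add $p(x)u(x')$ or $u(x)p(x')$ to $L$, with $p\in\mathcal P_r$ [1, §2.7]. In particular, polynomials in $(x,x')$ of total degree at most $2r-1$ are *negligible*.

Let $\mathcal J$ be the $r$-fold primitive, with kernel $g(x,y)=(x-y)_+^{r-1}/(r-1)!$, and let $M=(I-\Pi_r)\mathcal J$. For $y\in\Omega^n$, define the $m\times m$ determinant

$$G(X,y)=\det\big[V_X,\ (g(x_i,y_j))_{i,j}\big].$$

**Lemma 1.1.** *We have $\tilde L=MM^*$. For any real orthonormal basis $(\psi_i)$ of $L^2(\Omega)$,*

$$F_r(X)=\frac1{n!}\int_{\Omega^n}G(X,y)^2\,dy=\sum_{|Y|=n}\det\big[V_X,\ (M\psi_i(X))_{i\in Y}\big]^2.\tag{1}$$

*Proof.* On each side of the diagonal, $\int g(x,y)g(x',y)\,dy$ is a polynomial of degree at most $2r-1$. The two polynomials differ by

$$\int_x^{x'}\frac{(x-y)^{r-1}(x'-y)^{r-1}}{(r-1)!^2}\,dy=\frac{(-1)^r(x-x')^{2r-1}}{(2r-1)!}.$$

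The two branches of $L$ differ by the same amount, so $\mathcal J\mathcal J^*-L$ is negligible. Formula (1) is then the generalised Cauchy–Binet formula [1, §2.5], whose proof applies to any factorisation of the kernel. ∎

**Remark 1.2.** Subtracting consecutive rows $r$ times shows that, for ordered arguments, $G(X,y)$ is proportional to the volume of the interlacing chains $X\succ X^1\succ\dots\succ X^r=y$ (compare [6]). So $F_r(X)$ is proportional to the volume of pairs of such chains with a common last row. These are interlacing arrays on a cylinder with $2r$ rows. This extends the product formula for $r=1$, as asked for in [1, §4.2].

### 1.3 Varying size

For $R\ge0$, consider the marginal kernel

$$K=\Pi_r+R^{2r}\tilde L\,(I+R^{2r}\tilde L)^{-1}.\tag{2}$$

Using singular vectors of $M$ in (1) gives the mixture representation of [1, §2.6]. It shows that the DPP with kernel $K$, conditioned on any possible size $m'$, is $\mathcal X_{m',r}$.

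Reweighting this DPP by $\prod\omega(x_i)$ gives a DPP whose conditionals are $\mathcal X^\omega_{m',r}$. Its kernel is [12]

$$K^\omega=\sqrt\omega\,T\sqrt\omega,\qquad T=K(I+(\omega-1)K)^{-1}=K^{1/2}(I-K+K^{1/2}\omega K^{1/2})^{-1}K^{1/2}.$$

Thus $T$ is self-adjoint and $0\le K^\omega\le I$. The norms of $T$ and of $(I+(\omega-1)K)^{-1}=I-(\omega-1)T$ are bounded in terms of $\omega$ alone.

**Lemma 1.3.** *For fixed $r$ and $\omega$, the processes $\mathcal X^\omega_{m,r}$, $m\ge r$, can be coupled so that they increase with $m$.*

*Proof.* On a finite grid, they are the conditionals on size of one DPP with a symmetric kernel [1, §2.3]. Such a DPP is strongly Rayleigh, and the conditionals on size of a strongly Rayleigh measure increase stochastically [13, Prop. 3.5 and Thm 4.19]. Take an increasing coupling and refine the grid. The laws converge, and inclusion is a closed condition. ∎

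### 1.4 Convergence from marginal kernels

Let

$$S_r(t)=\int_{\mathbb R}\frac{e^{2\pi i\nu t}\,d\nu}{1+(\nu/\nu_r)^{2r}},\quad \nu_r=\frac r\pi\sin\frac\pi{2r},\qquad S_\infty(t)=\frac{\sin\pi t}{\pi t}.$$

The stationary DPP $\mathcal S_r$ with kernel $S_r(t-t')$ has unit intensity, and $\mathcal S_\infty$ is the sine process. For finite $r$ we have $\int S_r^2<1=\int S_\infty^2$, so $\mathcal S_r\ne\mathcal S_\infty$.

Let $\rho$ be a probability density that is continuous and positive on $(-1,1)$. We say that a sequence of marginal kernels $K=K_m$ has *profile* $(\rho,S)$ if

- (a) $K(x,x)/m\to\rho(x)$ in $L^1(\Omega)$;
- (b) $K(x,x-t/m)/m\to\rho(x)S(\rho(x)t)$ in $L^2_{\rm loc}((-1,1)\times\mathbb R)$.

**Lemma 1.4.** *Suppose that, for some choice of $R=R_m$, the kernels $K^\omega$ have profile $(\rho,S)$, where $S$ is the kernel of a stationary DPP $\mathcal S$. Then:*

1. *The empirical measure of $\mathcal X^\omega_{m,r}$ converges weakly in probability to $\rho$. Its intensity divided by $m$ converges to $\rho$ in $L^1$.*
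2. *If $U$ is uniform on $\Omega$ and independent of the sample, then $m\rho(U)(\mathcal X^\omega_{m,r}-U)$ converges in law to $\mathcal S$.*

*Proof.* Consider first the DPP $\mathcal Z$ with kernel $K^\omega$. Statement 1 follows from (a) and the bound $\operatorname{Var}\sum u(x_i)\le\|u\|_\infty^2\operatorname{Tr}K^\omega$.

For a continuous, compactly supported $0\le\varphi\le1$, we have $\mathbf E\prod(1-\varphi(m(x_i-u)))=\det(I-B_u)$, where

$$B_u(t,t')=\sqrt{\varphi(t)\varphi(t')}\;K^\omega(u+t/m,u+t'/m)/m.$$

By (a) and (b), $\operatorname{Tr}B_u$ converges and $B_u$ converges in Hilbert–Schmidt norm, both in measure with respect to $u$. Since $\det(I-B)=e^{-\operatorname{Tr}B}\det_2(I-B)$, the Laplace functionals converge. This gives statement 2 for $\mathcal Z$.

By Lemma 1.3, we can couple $\mathcal Z$ and $\mathcal X^\omega_{m,r}$ so that they differ in $||\mathcal Z|-m|$ points. This number has mean $o(m)$, so statement 1 carries over. A window of size $O(1/m)$ around $U$ contains one of these points with probability $o(1)$, so statement 2 carries over as well. ∎

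**Lemma 1.5.** *Suppose that $K$ satisfies (b) with $S=S_\infty$, and that $\operatorname{Tr}K=m+o(m)$. Then $K^\omega$ has profile $(\rho,S_\infty)$ for every continuous $\omega>0$ on $\Omega$.*

*Proof.* Since $K\ge K^2$, for each $A>0$ we have

$$\frac{K(x,x)}m\ \ge\ \frac1m\int K(x,x')^2dx'\ \ge\ \int_{|t|\le A}\Big(\frac{K(x,x-t/m)}m\Big)^2dt,$$

where we extend $K$ by zero outside $\Omega^2$. The right side converges in $L^1_{\rm loc}$ to a function that increases to $\rho$ as $A\to\infty$. The left side has integral $1+o(1)$. Hence (a) holds and $\operatorname{Tr}(K-K^2)=o(m)$. Moreover, all but $o(m)$ of the mass of $K(x,x')^2$ lies in any fixed neighbourhood of the diagonal.

Write $A\approx B$ if $\|A-B\|_{HS}^2=o(m)$. We have just shown that $Ku\approx uK$ for continuous $u$. Also, $(I-K)T=(K-K^2)(I+(\omega-1)K)^{-1}$ has trace norm $o(m)$. The identity

$$T\omega-K=T(\omega-1)(I-K)$$

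therefore gives $\operatorname{Tr}K^\omega=m+o(m)$ and $T\omega\approx K$. It follows that $K^\omega\approx\omega^{1/2}K\omega^{-1/2}\approx K$. So $K^\omega$ satisfies (b), and then (a) by the first paragraph. ∎

## 2. The limiting density and the local statistics

### 2.1 The result

For $0<\theta<1$, let $h>0$ be the unique solution of

$$\sum_{l\ge0}\frac1{\cosh^2(lh)}=\frac1\theta.\tag{3}$$

Let $k$ be the elliptic modulus with nome $q=e^{-2h}$, and let $\mathsf K,\mathsf E$ be the complete integrals. Jacobi's zeta function is $Z(u)=\int_0^u(\operatorname{dn}^2-\mathsf E/\mathsf K)$. We use standard identities from [15, Chs. 19, 20, 22]. Define $\rho_\theta$ by

$$x(u)=\operatorname{cn}u\operatorname{dn}u+Z(u)\operatorname{sn}u,\qquad \rho_\theta(x(u))=\frac{2\theta\mathsf K}{\pi^2\operatorname{sn}u},\qquad0<u<2\mathsf K.\tag{4}$$

We have $Z\ge0$ on $[0,\mathsf K]$. On the same interval, $Z(u+\mathsf K)=Z(u)-k^2\operatorname{sn}u\operatorname{cn}u/\operatorname{dn}u\le0$. Hence, on $(0,\mathsf K]$,

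$$0\le Z(u)\le k^2\operatorname{sn}u,\qquad x'(u)=-\frac{\mathsf E}{\mathsf K}\operatorname{sn}u+\operatorname{cn}u\operatorname{dn}u\,Z(u+\mathsf K)<0.$$

Since $x(2\mathsf K-u)=-x(u)$, formula (4) defines an even function on $(-1,1)$. We also set $\rho_0=1/2$ and $\rho_1(x)=1/(\pi\sqrt{1-x^2})$.

**Theorem 2.1.** *Let $m\to\infty$ with $1\le r\le m$ and $r/m\to\theta\in[0,1]$. Assume one of the following:*

- *(A) $r\to\infty$, and $\omega$ is a fixed continuous positive function on $\Omega$;*
- *(B) $r$ is fixed and $\omega=1$.*

*Then the empirical measure of $\mathcal X^\omega_{m,r}$ converges weakly in probability to $\rho_\theta$, and its intensity divided by $m$ converges to $\rho_\theta$ in $L^1$.*

*If $U$ is uniform on $\Omega$ and independent of the sample, then $m\rho_\theta(U)(\mathcal X^\omega_{m,r}-U)$ converges in law. The limit is $\mathcal S_\infty$ in case (A) and $\mathcal S_r$ in case (B).*

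**Remark 2.2.** We have $\rho_\theta\ne\rho_1$ for every $\theta<1$. This is clear for $\theta=0$. For $0<\theta<1$,

$$\frac{2\mathsf K}\pi=1+4\sum_{l\ge1}\frac{q^l}{1+q^{2l}}>1+4\sum_{l\ge1}\frac{q^l}{(1+q^l)^2}=\frac1\theta,$$

so $\rho_\theta(0)>1/\pi$.

### 2.2 A spectral view

The proof passes to Fourier space, where a discrete log-gas appears. We use the antiperiodic orthonormal basis

$$f_\xi(x)=2^{-1/2}e^{i\xi(x-1)},\qquad\xi\in\Lambda=\pi(\mathbb Z+\tfrac12).$$

For $R>0$, define two diagonal operators in this basis:

$$w(\xi)=\frac1{1+(\xi/R)^{2r}},\qquad b(\xi)=(\xi/R)^r\sqrt{w(\xi)}.$$

Let $P$ be the orthogonal projection of $\ell^2(\Lambda)$ onto $\{\sqrt{w(\xi)}\,p(\xi):p\in\mathcal P_r\}$.

**Lemma 2.3.** *In this basis, the kernel (2) is $K=w+bPb$.*

*Proof.* The diagonal operator $\xi^{-2r}$ has kernel $\frac12\sum\xi^{-2r}e^{i\xi t}$, with $t=x-x'\in(-2,2)$. This kernel and $L$ are both fundamental solutions of $(-1)^r\partial_t^{2r}$, so their difference is negligible. Therefore $I-K$ vanishes on $\mathcal P_r$, and on $\mathcal P_r^\perp$ it inverts the compression of $1+(R/\xi)^{2r}=b^{-2}$.

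For $p\in\mathcal P_r$, integration by parts gives

$$\int_\Omega p(x)e^{-i\xi(x-1)}dx=-\sum_{l<r}\frac{p^{(l)}(1)+p^{(l)}(-1)}{(i\xi)^{l+1}}.$$

Counting dimensions, the Fourier coefficients of $\mathcal P_r$ fill the span of $\xi^{-1},\dots,\xi^{-r}$. So $b$ maps $\mathcal P_r\subset L^2(\Omega)$ onto the range of $P$.

Consequently, the self-adjoint operator $b(I-P)b$ vanishes on $\mathcal P_r$. For $u\perp\mathcal P_r$, it sends $b^{-2}u$ to $u$. Hence $I-K=b(I-P)b$, and $b^2=1-w$ finishes the proof. ∎

### 2.3 The two easy cases

*The case $\theta=0$.* Take $R=\pi m\nu_r$. The operator $bPb$ is a positive contraction with trace at most $r=o(m)$, so it affects neither (a) nor (b). The rescaled kernel of $w$ is the Riemann sum

$$\frac1{2m}\sum_\xi w(\xi)e^{i\xi t/m}.$$

It converges locally uniformly to $\frac12S_r(t/2)$ if $r$ is fixed, and to $\frac12S_\infty(t/2)$ if $r\to\infty$.

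*The case $\theta=1$.* Take $R=0$, so that $K=\Pi_r$ is the Christoffel–Darboux kernel of the Legendre polynomials. It is classical that it satisfies (b) locally uniformly with $(\rho_1,S_\infty)$; see [14].

In both cases, Lemmas 1.4 and 1.5 give the theorem. From now on $0<\theta<1$.

### 2.4 The equilibrium measure in Fourier space

Put $s_0=2\mathsf K/\pi$, $s_1=ks_0$ and $N=\{s:s_1\le|s|\le s_0\}$. For $0<u\le\mathsf K$, define

$$\sigma(s)=\begin{cases}1-Z(u)/(k\operatorname{sn}u),&|s|=s_1\operatorname{sn}u,\\1,&s\in N,\\1-x(u),&|s|=s_0/\operatorname{sn}u.\end{cases}$$

The inequalities after (4) give $0\le\sigma\le1$. Since $1-x(u)=O(u^2)$, we also have $\sigma(s)=O(s^{-2})$. Let

$$\mu(ds)=\frac{\sigma(s)}\pi\,ds,\qquad\Gamma(z)=\int\frac{\sigma(s)\,ds}{z-s}.$$

**Lemma 2.4.** *The measure $\mu$ has mass one. There is $a\in(s_1,s_0)$ with the following properties, where $v(s)=2\log^+(|s|/a)$.*

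1. *$\operatorname{Re}\Gamma(s+i0)=\pi v'(s)/2$ for $s\notin N$.*
2. *The function $v_\mu(s)=v(s)-2\int\log|s-t|\,\mu(dt)$ equals a constant off $N$, and is at most that constant on $N$.*
3. *The function $\bar\sigma=\max(\sigma,\mathbf 1_{|s|<a})$ has integral $\pi/\theta$.*

*Proof.* Let $c=s_0^2(1-\mathsf E/\mathsf K)$. On the closed upper half-plane, define

$$\Phi(z)=i\int_0^z\frac{(t^2-c)\,dt}{\sqrt{(t^2-s_0^2)(t^2-s_1^2)}},$$

with the root asymptotic to $t^2$. Then $\Phi(-\bar z)=\overline{\Phi(z)}$. We compute $\Phi$ on three intervals.

- On $[0,s_1]$, the substitution $s=s_1\operatorname{sn}u$ gives $\Phi=is_0Z(u)$. In particular $\Phi(s_1)=0$, which forces $c<s_1^2$.
- On $[s_1,s_0]$, $\Phi$ is therefore real and increasing. Substituting $s=s_0\operatorname{dn}(u,k')$ and using Legendre's relation gives $\Phi(s_0)=s_0(\mathsf E'-\mathsf K'+\mathsf E\mathsf K'/\mathsf K)=1$.
- On $[s_0,\infty)$, substitute $s=s_0/\operatorname{sn}u$ and use $(Z+\operatorname{cn}\operatorname{dn}/\operatorname{sn})'=1-\mathsf E/\mathsf K-\operatorname{sn}^{-2}$. This gives $\Phi=1+is\,x(u)$.

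Since $\Phi'=i+O(z^{-2})$, it follows that $\Phi(z)=iz+1+O(1/z)$. The function $\pi(\Phi(z)/z-i)$ is continuous up to the real line, has imaginary part $-\pi\sigma$ there, and is asymptotic to $\pi/z$. By Cauchy's formula it equals $\Gamma$, and $\int\sigma=\pi$.

Now set

$$\log a=\int_{s_1}^{s_0}\log s\,d\Phi(s)=\log s_0-\int_{s_1}^{s_0}\Phi(s)\frac{ds}s.$$

Then $a\in(s_1,s_0)$, and property 1 follows from the boundary values of $\Phi$. Moreover,

$$v_\mu'(s)=\frac2s\big(\mathbf 1_{|s|>a}-\operatorname{Re}\Phi(s)\big).$$

This vanishes off $N$, is negative on $(s_1,a)$ and is positive on $(a,s_0)$. Its integral over $[s_1,s_0]$ is zero by the choice of $a$. This proves property 2.

For property 3, we have

$$\frac1\pi\int\bar\sigma=1+\frac2\pi\int_0^{s_1}(1-\sigma)=1+\frac{2s_0}\pi\int_0^{\mathsf K}Z\;d\log\operatorname{sn}.$$

With $\vartheta=\pi u/2\mathsf K$, the Fourier series are

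$$Z=\frac{2\pi}{\mathsf K}\sum_{l\ge1}\frac{q^l\sin2l\vartheta}{1-q^{2l}},\qquad\frac{d\log\operatorname{sn}}{d\vartheta}=\cot\vartheta-4\sum_{l\ge1}\frac{q^l\sin2l\vartheta}{1+q^l}.$$

Since $\int_0^{\pi/2}\sin2l\vartheta\cot\vartheta\,d\vartheta=\pi/2$, the expression equals $1+4\sum_{l\ge1}q^l/(1+q^l)^2$. By (3), this is $1/\theta$. ∎

We now fix $R=ar$. Let $\mathcal Y$ be the DPP on $\Lambda$ with kernel $P$. It has $r$ points, and $\mathbf P(\mathcal Y=Y)\propto\Delta(Y)^2\prod_{\xi\in Y}w(\xi)$.

**Lemma 2.5.** *The measure $\frac1r\sum_{\xi\in\mathcal Y}\delta_{\xi/r}$ converges weakly in probability to $\mu$.*

The proof is in Appendix A.

### 2.5 Back to the interval

For $j\in\mathbb Z$, let $P_j(s)$ be the step function equal to $P(\xi+j\pi,\xi)$ on the cell of length $\pi/r$ centred at $\xi/r$. Define $K_j(s)$ in the same way. Below, $\sin(j\pi\sigma)/j\pi$ means $\sigma$ when $j=0$.

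The next lemma is a weak form of discrete sine universality. Pointwise forms are known under stronger assumptions on the weight [8]. Its proof uses a generating function of Perelomov–Popov type, as in [9].

**Lemma 2.6.** *For each $j$, $P_j\to\sin(j\pi\sigma)/j\pi$ weakly in $L^2(\mathbb R)$.*

*Proof.* We have $|P_j|\le1$ and $\int|P_j|\le\pi$. The case $j=0$ is Lemma 2.5, so let $j\ne0$.

Let $\Psi\propto\Delta\prod\sqrt w$ be the normalised Slater determinant of $P$. Then $P(\xi',\xi)=\sum_{|Y|=r-1}\Psi(\xi',Y)\Psi(\xi,Y)$. Hence

$$\sqrt{\frac{w(\xi)}{w(\xi+j\pi)}}\;P(\xi+j\pi,\xi)=\mathbf E\Big[\mathbf 1_{\xi\in\mathcal Y}\prod_{\zeta\in\mathcal Y\setminus\{\xi\}}\Big(1+\frac{j\pi}{\xi-\zeta}\Big)\Big].$$

Call this quantity $\beta(\xi)$. For $\operatorname{Im}z>0$, partial fractions give

$$\mathbf E\prod_{\zeta\in\mathcal Y}\Big(1+\frac{j\pi}{rz-\zeta}\Big)=1+j\,\frac\pi r\sum_\xi\frac{\beta(\xi)}{z-\xi/r}.$$

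The product is bounded, so by Lemma 2.5 the left side tends to $e^{j\Gamma(z)}$.

We have $|(\log w)'|\le2/a$. So the square root in $\beta$ is bounded, and it tends to $e^{j\pi v'(s)/2}$ for $|s|\ne a$. Any weak limit $P_j^\infty$ of $P_j$ therefore satisfies

$$e^{j\Gamma(z)}=1+j\int\frac{e^{j\pi v'(s)/2}P_j^\infty(s)}{z-s}\,ds.$$

Stieltjes inversion gives $e^{j\pi v'/2}P_j^\infty=e^{j\operatorname{Re}\Gamma}\sin(j\pi\sigma)/j\pi$ almost everywhere. Off $N$, the exponentials cancel by Lemma 2.4. On $N$, the sine vanishes. ∎

*Proof of Theorem 2.1 for $0<\theta<1$.* We have $w(rs)\to\mathbf 1_{|s|<a}$ in $L^1\cap L^2$. Also $b(rs)b(rs+j\pi)\to\mathbf 1_{|s|>a}$ boundedly, almost everywhere. Lemmas 2.3, 2.4 and 2.6 then give

$$K_j\to\frac{\sin j\pi\bar\sigma}{j\pi}\ \text{ weakly},\qquad\frac{\operatorname{Tr}K}r=1+\frac1r\sum_\xi w(\xi)(1-P(\xi,\xi))\to\frac1\theta.$$

Introduce the symbol $A_r(x,s)=\sum_jK_j(s)e^{ij\pi(x-1)}$, so that $Kf_\xi=A_r(\cdot,\xi/r)f_\xi$. Introduce also the region

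$$D=\{(x,s):|x|>1-\bar\sigma(s)\}=\{(x,s):|s|<\pi\rho_\theta(x)/\theta\},$$

where the equality holds up to a null set. Its area is $2\int\bar\sigma=2\pi/\theta$, which shows that $\int\rho_\theta=1$.

The Fourier coefficients of $\mathbf 1_D(\cdot,s)$ are $\sin(j\pi\bar\sigma(s))/j\pi$. Furthermore,

$$\iint|A_r|^2dx\,ds=\frac{2\pi}r\operatorname{Tr}K^2\le\frac{2\pi}r\operatorname{Tr}K\to|D|.$$

So $A_r\to\mathbf 1_D$ weakly in $L^2$, with no excess of norm. The convergence is therefore strong.

Finally, $K(x,x')=\frac12\sum_\xi A_r(x,\xi/r)e^{i\xi(x-x')}$. For bounded $t$, this gives

$$\frac1rK(x,x-t/r)=\frac{1+o(1)}{2\pi}\int A_r(x,s)e^{its}ds.$$

By Plancherel's theorem, the right side converges in $L^2_{\rm loc}$ to $\sin(\pi\rho_\theta(x)t/\theta)/\pi t$. Since $r/m\to\theta$, this is (b) for $(\rho_\theta,S_\infty)$. Lemmas 1.5 and 1.4 complete the proof. ∎

## 3. The distance to the completely smooth limit

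### 3.1 The result

In this section $\omega=1$. We take $d_{TV}$ to be the largest difference between the probabilities of an event, which is half the convention of [1].

**Theorem 3.1.** *For the uniform ground measure, as $m\to\infty$,*

$$\max_{1\le r\le m}\Big|d_{TV}(\mathcal X_{m,r},\mathcal X_{m,\infty})-\operatorname{erf}\Big(\frac{(m-r)^2}{8m}\Big)\Big|\to0.$$

Near the threshold, one statistic accounts for the whole difference:

$$Q=\sum_ix_i^2-\frac m2.$$

**Proposition 3.2.** *If $n^2/m\to t\in[0,\infty)$, then $\mathcal X_{m,r}$ is at total variation distance $o(1)$ from the process with density proportional to $\Delta(X)^2e^{-tQ}$.*

**Proposition 3.3.** *If $n^2/m\to\infty$ and $n/m\to0$, then $Q\to-\infty$ in probability under $\mathcal X_{m,r}$.*

*Proof of Theorem 3.1.* We first describe $Q$ under $\mathcal X_{m,\infty}$. The squared Legendre recurrence coefficients are $\frac14+O(l^{-2})$, so $\mathbf EQ=O(1)$. When the recurrence coefficients tend to $\frac12$ and $0$, a centred polynomial statistic $\sum u(x_i)$ is asymptotically normal [16]. Its variance is $\sum_{l\ge1}l\hat u_l^2$, where the $\hat u_l$ are the Fourier coefficients of $u(\cos\vartheta)$. For $Q$, this variance is $1/8$.

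Under any exponential tilt in $Q$, the process is an orthogonal polynomial ensemble with some projection $\Pi$. Then $\operatorname{Var}Q=\|(I-\Pi)x^2\Pi\|_{HS}^2\le2$, because this operator is a contraction of rank at most 2. So the centred exponential moments of $Q$ are bounded.

By passing to subsequences, it suffices to treat three cases.

1. Suppose $n^2/m\to t<\infty$. The likelihood ratio $e^{-tQ}/\mathbf Ee^{-tQ}$ is uniformly integrable. It converges in law to $e^{\varsigma\mathcal N-\varsigma^2/2}$, with $\mathcal N$ standard normal and $\varsigma=t/\sqrt8$. By Proposition 3.2, the distance tends to $\operatorname{erf}(\varsigma/\sqrt8)=\operatorname{erf}(t/8)$.
2. Suppose $n^2/m\to\infty$ and $n/m\to0$. Since $Q$ is tight under $\mathcal X_{m,\infty}$, Proposition 3.3 shows that the distance tends to 1.
3. Suppose $r/m\to\theta<1$, with $r$ constant or tending to infinity. The distance tends to 1 by Theorem 2.1 and Remark 2.2. ∎

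### 3.2 Gegenbauer polynomials

Let $C_j^\lambda$ be the monic orthogonal polynomials for the weight $(1-y^2)^\lambda$, with squared norms $h_j^\lambda$. They satisfy $yC_j^\lambda=C_{j+1}^\lambda+\beta_j^\lambda C_{j-1}^\lambda$, where for $\lambda>0$

$$\beta_j^\lambda=\frac{h_j^\lambda}{h_{j-1}^\lambda}=\frac{j(j+2\lambda)}{4(j+\lambda)^2-1}\le\frac j{2\lambda}.\tag{5}$$

In monic form, the connection formula [15, 18.18.16] reads

$$C_j^\alpha=\sum_{i+2p=j}\frac{j!}{i!\,p!\,4^p}\,\frac{(\alpha-\lambda)_p}{(\lambda+i+\frac32)_p\,(\alpha+i+p+\frac12)_p}\;C_i^\lambda.\tag{6}$$

For $\{\alpha,\lambda\}=\{r,2r\}$, the coefficient is at most $(j^2/8r)^p/p!$ in absolute value. From now on we use the orthonormal basis

$$\psi_i=(1-y^2)^rC_i^{2r}\big/\sqrt{h_i^{2r}}.$$

Let $\phi_j=M^*p_{r+j}$. This is a polynomial of degree $2r+j$. It vanishes to order $r$ at $\pm1$ and is orthogonal to $\mathcal P_j$. Hence $\phi_j=\gamma_j(1-y^2)^rC_j^r$, and comparing leading coefficients gives

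$$\gamma_j/\gamma_{j-1}=\sqrt{4(r+j)^2-1}\big/(2r+j).$$

Put $\delta_j=\gamma_j^2h_j^r$ and $d_j=\gamma_j^2h_j^{2r}$. By (5), we have $\beta_j^{2r}\ge\beta_j^r/4$. Also $h_0^{2r}/h_0^r\to2^{-1/2}$. So for large $r$,

$$\|\phi_j\|^2\le\delta_j,\qquad\frac{\delta_j}{\delta_{j-1}}=\frac j{2r+j},\qquad\frac{d_j}{d_{j-1}}\le\frac jr,\qquad d_j\ge4^{-j-1}\delta_j.\tag{7}$$

For $c\in\{0,3\}$ we have the telescoping sum

$$\sum_{j\ge J}\frac{(j+c)!}{(2r+j)!}=\frac{(J+c)!}{(2r-c-1)(2r+J-1)!}.$$

For $J=o(r)$ and large $r$, it gives

$$\sum_{j\ge J}\delta_j\le2\delta_J,\qquad\sum_{j\ge J}(j+1)^3\delta_j\le2(J+3)^3\delta_J.\tag{8}$$

### 3.3 Inside the window: proof of Proposition 3.2

The case $n=0$ is trivial, so let $n\ge1$. Write $C_j^r=\sum_iu_{ji}C_i^{2r}$ and $W_{ji}=u_{ji}\gamma_j/\gamma_i$. Then

$$\phi_j=\sum_iW_{ji}\sqrt{d_i}\,\psi_i,\qquad M\psi_i=\sqrt{d_i}\,\ell_i,\qquad\ell_i=\sum_{j\ge i}W_{ji}\,p_{r+j}.$$

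The matrix $W$ is lower triangular with unit diagonal. For $i\le j\le2n$ we have $\gamma_j/\gamma_i\le e^{j^2/2r}\le C$. So (6) gives

$$|W_{ji}|,\ |(W^{-1})_{ji}|\le C\,(j^2/8r)^p/p!\qquad(j=i+2p\le2n),\tag{9}$$

and entries with $j-i$ odd vanish. In particular, the leading $n\times n$ block of $W$ has a uniformly bounded inverse. For the remaining rows, (7) and (8) give

$$\sum_{j>2n}\sum_id_iW_{ji}^2\le\sum_{j>2n}\delta_j\le2(n/r)^n\delta_n\le8d_n.\tag{10}$$

*Step 1: one term of the mixture dominates.* Let $\mathsf G$ be the Gram matrix of the $M\psi_i$. By (1), $\mathcal X_{m,r}$ is a mixture of the projection DPPs on $\mathcal P_r\oplus\operatorname{span}(\ell_i:i\in Y)$, with weights proportional to $\det\mathsf G_Y$.

Let $\mathsf G_0$ and $\mathsf G_1$ be the diagonal blocks of $\mathsf G$ with indices $i<n$ and $i\ge n$. By (7), (9) and (10),

$$\operatorname{Tr}\mathsf G_0^{-1}\le C\sum_{i<n}d_i^{-1}\le\frac C{d_{n-1}},\qquad\operatorname{Tr}\mathsf G_1\le C\sum_{n\le i\le2n}d_i+8d_n\le Cd_n.$$

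Fischer's inequality now yields

$$\sum_{|Y|=n}\det\mathsf G_Y\le\sum_pe_{n-p}(\mathsf G_0)\,e_p(\mathsf G_1)\le\det\mathsf G_0\sum_p(\operatorname{Tr}\mathsf G_0^{-1}\operatorname{Tr}\mathsf G_1)^p=(1+O(n/r))\det\mathsf G_0.$$

So $\mathcal X_{m,r}$ is within $o(1)$ of the projection DPP on $H_0=\mathcal P_r\oplus\operatorname{span}(\ell_0,\dots,\ell_{n-1})$.

*Step 2: $H_0$ is close to $H_1=e^{-tx^2/2}\mathcal P_m$.* Define $B:\mathcal P_m\to H_0$ by $Bp_l=p_l$ for $l<r$, and $Bp_{r+i}=\ell_i$. This map is onto, and it is uniformly bounded below.

Let $B'$ be obtained from $B$ by deleting the entries $W_{ji}$ with $j>2n$. By (10), $\|B-B'\|_{HS}^2\le8d_n/d_{n-1}\to0$.

In the Legendre basis, the $(l',l)$ entries of $B'$ are at most $C3^{-|l'-l|}$, by (9). The same bound holds for multiplication by $e^{tx^2/2}$, because multiplication by $x$ is a tridiagonal contraction.

Now keep $l-m$ and $l'-m$ fixed, with $l<m$ in the case of $B'$. The $(l',l)$ entries converge to the coefficient of $z^{l'-l}$ in

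$$e^{-tz^2/8}\quad\text{for }B',\qquad\qquad e^{t(z+1/z)^2/8}\quad\text{for }e^{tx^2/2}.$$

The first limit follows from (6) if $t>0$, and from (9) if $t=0$. The second holds because the Legendre recurrence coefficients tend to $\frac12$.

The product of these two functions contains no positive power of $z$. Hence $\langle p_{m+i},e^{tx^2/2}B'p_{m-j}\rangle\to0$ for fixed $i\ge0$ and $j\ge1$. These entries are bounded by $C2^{-i-j}$, so by dominated convergence

$$\|(I-\Pi_m)e^{tx^2/2}B\|_{HS}\to0.$$

For $u\in\mathcal P_m$, the distance from $Bu$ to $H_1$ is at most $\|(I-\Pi_m)e^{tx^2/2}Bu\|$. The principal angles $\vartheta_l$ between $H_0$ and $H_1$ therefore satisfy $\sum\sin^2\vartheta_l\to0$.

By Andréief's identity, the normalised Slater determinants of the two spaces have inner product $\pm\prod\cos\vartheta_l$, whose modulus tends to 1. Their squares are thus close in $L^1$. The square for $H_1$ is proportional to $\Delta^2e^{-tQ}$. ∎

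### 3.4 Beyond the window: proof of Proposition 3.3

Here we use an exact differential equation for $G$. Give $(X,y)$ the joint density $G^2/\|G\|^2$. By (1), the first marginal is $\mathcal X_{m,r}$. Put

$$\eta(x)=x^2(1-x^2),\qquad\mathcal T=\|G\|^{-2}\sum_j\int\eta(y_j)(\partial_{y_j}G)^2.$$

**Lemma 3.4.** *If $n\to\infty$ and $n/r\to0$, then $\mathcal T=O(n^3)$ and $\mathbf E\big(\sum_jy_j^2-n^2/4r\big)_+=o(n^2/r)$.*

The proof is in Appendix B.

*Step 1: the equation.* Consider the operators

$$\mathcal A=-\partial\eta\partial+2rx(1-x^2)\partial+(r-1)(r-2)x^2,$$

$$\mathcal A'=-\partial\eta\partial+2ry^3\partial+(r+1)(r+2)y^2+r(r-1).$$

On monomials they act by

$$\mathcal Ax^l=(l-r+1)(l-r+2)x^{l+2}+l(2r-1-l)x^l,$$

$$\mathcal A'y^j=(j+r+1)(j+r+2)y^{j+2}+(r+j)(r-1-j)y^j.$$

So $\mathcal A$ preserves $\mathcal P_r$, where its trace is $r(r-1)(2r-1)/3$. Moreover $\partial^r\mathcal A=\mathcal A'\partial^r$, which is a consequence of Bol's classical identity and can be read off these formulas.

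It follows that $\mathcal A\mathcal J=\mathcal J\mathcal A'$ on $C_c^\infty(-1,1)$. For $r\ge4$ the kernel $g$ is $C^2$, so $\mathcal A_xg=\mathcal A'^*_yg$, where the star denotes the formal adjoint. Applying this to the columns of $G$ gives

$$\sum_i\mathcal A_{x_i}G=\frac{r(r-1)(2r-1)}3\,G+\sum_j\mathcal A'^*_{y_j}G.\tag{11}$$

*Step 2: a lower bound on the energy.* We have $-\partial\eta\partial\,x^l=l(l+3)x^{l+2}-l(l+1)x^l$. Acting on the columns of the Vandermonde determinant, we find $-\sum_i\partial_i\eta(x_i)\partial_i\Delta=\mathcal W\Delta$, with

$$\mathcal W=(m^2-2)\sum_ix_i^2+m\Big(\sum_ix_i\Big)^2-\frac{m^3-m}3.$$

For an antisymmetric polynomial $u=\Delta u_0$, integration by parts gives

$$\sum_i\int\eta(x_i)(\partial_iu)^2=\int\mathcal Wu^2+\sum_i\int\eta(x_i)\Delta^2(\partial_iu_0)^2\ge\int\mathcal Wu^2.\tag{12}$$

By approximation, the inequality holds for every antisymmetric $C^1$ function $u$.

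*Step 3: localisation.* Fix $A>0$. Let $\chi=\chi(Q)$ be a smooth function with values in $[0,1]$, equal to 0 for $Q\le-A-1$ and to 1 for $Q\ge-A$. Multiply (11) by $\chi^2G/\|G\|^2$ and integrate by parts. There are no boundary terms. Indeed, $\eta$ and $x(1-x^2)$ vanish at $\pm1$, and $G$ vanishes when some $y_j=\pm1$.

On the left, the derivatives of $\chi$ contribute $O(m^2)$. Applying (12) to $\chi G$, we see that the left side is at least

$$\mathbf E\,\chi^2\Big[(m^2+r^2)\sum x_i^2-\frac{m^3}3\Big]-O(m^2).$$

The right side is at most

$$\mathbf E\,\chi^2\Big[\frac{2r^3}3+nr^2+r^2\sum y_j^2\Big]+\mathcal T+O(m^2).$$

Since $m=r+n$, we have the identity

$$(m^2+r^2)\frac m2-\frac{m^3}3-\frac{2r^3}3-nr^2=\frac{rn^2}2+\frac{n^3}6.$$

Combining the two bounds with Lemma 3.4, we obtain

$$\mathbf E\,\chi^2\Big[(m^2+r^2)Q+\frac{rn^2}4\Big]\le o(rn^2)+O(n^3)+O(m^2).$$

By assumption, $n^3$ and $m^2$ are both $o(rn^2)$. Also $\chi^2Q\ge-A-1$. Hence $\mathbf P(Q\ge-A)\le\mathbf E\chi^2\to0$. ∎

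## 4. To conclude

At fixed sample size, the univariate flat limits form a finite list indexed by $r$. For large samples on an interval, this list produces a continuous family of densities. Local statistics, density and total variation each reach the completely smooth class at a different value of $r$.

We have not determined the fluctuations of linear statistics for $0<\theta<1$, nor the statistics at the endpoints. The multivariate problem is also open. There the natural comparison is between $m$ and the dimension $\binom{r-1+d}{d}$ of the polynomial part, and Lemma 2.3 has no evident analogue.

## Appendix A. Proof of Lemma 2.5

We follow the usual argument for discrete log-gases [10]. The confinement is weak, so we compactify the line as in [11].

Let $\kappa(s,t)=-\log|s-t|+\frac12v(s)+\frac12v(t)$. This extends to a continuous function from $(\mathbb R\cup\{\infty\})^2$ to $(-\infty,\infty]$, which is infinite on the diagonal. For a measure $\nu$ and a configuration $Y=\{rt_1,\dots,rt_r\}\subset\Lambda$, put

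$$\mathcal I(\nu)=\iint\kappa\,d\nu\,d\nu,\qquad\mathcal E(Y)=r^{-2}\sum_{i\ne j}\kappa(t_i,t_j).$$

Since $\frac12e^{-rv(s)}\le w(rs)\le e^{-rv(s)}$, we have, uniformly in $Y$,

$$\mathbf P(\mathcal Y=Y)\propto e^{O(r)}\,e^{-r^2\mathcal E(Y)}\prod_ie^{-v(t_i)}.$$

Build a configuration $Y_0$ by rounding the $(i-\frac12)/r$ quantiles of $\mu$ down to $\Lambda/r$. The resulting points are distinct, because $\sigma\le1$. Their empirical measure tends to $\mu$.

Since $\sigma=O(s^{-2})$, the average of $|t_i|^{1/2}$ over $Y_0$ is bounded. Since the points are $\pi/r$-separated, pairs at distance below $\epsilon$ contribute $O(\epsilon|\log\epsilon|)$ to the logarithmic energy. Hence $\mathcal E(Y_0)\to\mathcal I(\mu)$ and $\sum v(t_i)=O(r)$.

As $\sum_{\xi\in\Lambda}e^{-v(\xi/r)}=O(r)$, comparison with $Y_0$ gives, for each $\epsilon>0$,

$$\mathbf P\big(\mathcal E(\mathcal Y)>\mathcal I(\mu)+\epsilon\big)\le e^{-\epsilon r^2+o(r^2)}.$$

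It remains to consider deterministic configurations with $\limsup\mathcal E\le\mathcal I(\mu)$. Let $\nu$ be a limit point of their empirical measures on $\mathbb R\cup\{\infty\}$. Truncating $\kappa$ shows that $\mathcal I(\nu)\le\mathcal I(\mu)$. In particular, $\nu$ has no atom at infinity. The lattice constraint gives $\nu\le ds/\pi$. Now

$$\mathcal I(\nu)-\mathcal I(\mu)=\int v_\mu\,d(\nu-\mu)+\mathcal I(\nu-\mu).$$

The first term is nonnegative, by Lemma 2.4 and because $\nu\le\mu$ on $N$. After stereographic projection, the second term is the logarithmic energy of a signed measure of mass zero on a circle. It is positive unless that measure vanishes [17, Lemma I.1.8]. Therefore $\nu=\mu$. ∎

## Appendix B. Proof of Lemma 3.4

Expand $G$ in $X$ along Slater determinants of Legendre polynomials:

$$G(X,y)=\sum_{|Y|=n}\det\big[V_X,(p_{r+j}(X))_{j\in Y}\big]\,\det\big[\phi_j(y_i)\big]_{i,\,j\in Y}.$$

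By Parseval's identity, $y$ is a mixture of the projection DPPs on $H_Y=\operatorname{span}(\phi_j:j\in Y)$. The weights are $\det\mathsf L_Y/e_n(\mathsf L)$, where $\mathsf L$ is the Gram matrix of the $\phi_j$.

The same identity, applied to $\partial_{y_j}G$, shows that $\mathcal T$ is the expected trace on $H_Y$ of the nonnegative form $u\mapsto\int\eta u'^2$. With $J=1+\max Y\ge n$, we have $H_Y\subset\operatorname{span}(\psi_0,\dots,\psi_{J-1})$.

*Step 1: $J$ is close to $n$.* Let $u=(1-y^2)^ru_0$, with $u_0=\sum_{j<n}c_j\gamma_jC_j^r$ and $\sum c_j^2=1$. The measure $(1-y^2)^ru_0^2\,dy$ has mass $\sum c_j^2\delta_j\ge\delta_n$. After normalisation, its second moment is at most $2n/r$, by (5). Jensen's inequality gives, for large $r$,

$$\|u\|^2\ge(1-2n/r)^r\delta_n\ge e^{-3n}\delta_n.$$

By the min-max principle, the $n$-th largest eigenvalue $\lambda_n$ of $\mathsf L$ is at least $e^{-3n}\delta_n$. We also have $ne_n(\mathsf L)\ge\lambda_ne_{n-1}(\mathsf L)$. Fischer's inequality therefore yields

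$$\mathbf P(j\in Y)\le\mathsf L_{jj}\frac{e_{n-1}(\mathsf L)}{e_n(\mathsf L)}\le e^{4n}\frac{\delta_j}{\delta_n}.$$

Fix $\epsilon>0$ and let $j_0=\lceil(1+\epsilon)n\rceil$. By (7) and (8),

$$\mathbf E[J^3;J>j_0]\le2e^{4n}(j_0+3)^3(j_0/2r)^{\epsilon n}\to0.$$

Hence $J/n\to1$ in $L^3$.

*Step 2: traces.* By (5),

$$\|y\psi_i\|^2\le\frac{2i+1}{4r},\qquad\|y^2\psi_i\|^2\le\frac{C(i+1)^2}{r^2}.$$

Given $Y$, the statistic $\sum y_j^2$ therefore has mean at most $J^2/4r$. Its variance is at most the mean of $\sum y_j^4$, which is at most $CJ^3/r^2$. With Step 1, this proves the second claim.

Finally, $\psi_i$ solves the associated Legendre equation

$$-((1-y^2)\psi_i')'+\frac{4r^2}{1-y^2}\psi_i=(2r+i)(2r+i+1)\psi_i.$$

Multiply by $y^2\psi_i$ and integrate by parts. Using also $\|y\psi_i\|\le1$, we get

$$\int\eta\psi_i'^2\le1+(i+1)(4r+i)\|y\psi_i\|^2\le4(i+1)^2.$$

So $\mathcal T\le4\,\mathbf EJ^3=O(n^3)$. ∎

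## References

1. S. Barthelmé, N. Tremblay, K. Usevich, P.-O. Amblard. *Determinantal point processes in the flat limit: extended L-ensembles, partial-projection DPPs and universality classes.* arXiv:2007.04117. Published in two parts, Ann. Appl. Probab. 33 (2023) and Bernoulli 29 (2023). Section numbers refer to the preprint.
2. N. Tremblay, S. Barthelmé, P.-O. Amblard. *Determinantal point processes for coresets.* J. Mach. Learn. Res. 20 (2019).
3. B. W. Silverman. *Spline smoothing: the equivalent variable kernel method.* Ann. Statist. 12 (1984).
4. A. Böttcher, H. Widom. *From Toeplitz eigenvalues through Green's kernels to higher-order Wirtinger–Sobolev inequalities*, arXiv:math/0412269; and *On the eigenvalues of certain canonical higher-order ordinary differential operators*, arXiv:math/0501116.
5. E. Katzav, M. Adda-Bedia. *The spectrum of large powers of the Laplacian in bounded domains.* arXiv:0711.2518.
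6. G. Olshanski. *Projections of orbital measures, Gelfand–Tsetlin polytopes, and splines.* arXiv:1302.7116.
7. A. Borodin. *Periodic Schur process and cylindric partitions.* Duke Math. J. 140 (2007).
8. J. Baik, T. Kriecherbauer, K. T.-R. McLaughlin, P. D. Miller. *Discrete Orthogonal Polynomials.* Princeton University Press, 2007.
9. A. Bufetov, V. Gorin. *Representations of classical Lie groups and quantized free convolution.* Geom. Funct. Anal. 25 (2015).
10. K. Johansson. *Shape fluctuations and random matrices.* Comm. Math. Phys. 209 (2000).
11. A. Hardy. *A note on large deviations for 2D Coulomb gas with weakly confining potential.* Electron. Commun. Probab. 17 (2012).
12. A. I. Bufetov. *Multiplicative functionals of determinantal processes.* Russian Math. Surveys 67 (2012).
13. J. Borcea, P. Brändén, T. M. Liggett. *Negative dependence and the geometry of polynomials.* J. Amer. Math. Soc. 22 (2009).
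14. D. S. Lubinsky. *A new approach to universality limits involving orthogonal polynomials.* Ann. of Math. 170 (2009).
15. *NIST Digital Library of Mathematical Functions.*
16. J. Breuer, M. Duits. *Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients.* J. Amer. Math. Soc. 30 (2017).
17. E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.
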